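# SHARP CONDITIONS FOR THE CONVERGENCE OF TWO STAGE DESIGN SEQUENCES IN THE SINGULAR CASE

Claude

*Autonomous unpublished manuscript*

Atwood's algorithm for singular optimality criteria alternates a descent step with an arbitrary second step. The second step must not worsen the criterion, and may shrink a measure $h$ of nonsingularity by at most a factor $c_n$. Let $P_n=c_0\cdots c_{n-1}$. Convergence to the optimal value is guaranteed for all smooth convex criteria iff $\inf P_n>0$. For $D_s$- and $L$-optimality it is guaranteed iff $\gamma=\limsup P_n^{1/n}$ equals 1, when $h(\mathbf M)$ is $\mathbf M$ or $|\mathbf M|^{1/k}$, and iff $\sum P_n^{p/(p+1)}=\infty$, when $h(\mathbf M)=(\operatorname{tr}\mathbf M^{-p})^{-1/p}$. For these criteria, with $k\ge2$ parameters, exact vertex steps and $h(\mathbf M)=|\mathbf M|^{1/k}$, the infimum of the limiting efficiencies is $\gamma^{2k}$. For general criteria, exact vertex steps can fail with no second stage at all. Finally, for each $m$ there are ten point problems in which one exact away step after every $m$ vertex steps holds Fedorov's algorithm at an arbitrarily low efficiency.

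*Key words and phrases.* Singular optimal designs, $D_s$-optimality, $L$-optimality, Frank–Wolfe algorithm, spacer steps, away steps.

**1. Introduction.** This paper determines how far the second stage restriction in the convergence theorem of Atwood [3] can be relaxed. That theorem concerns two stage algorithms of the kind used by Wu [15]. The first stage is a descent step, such as the vertex step of Fedorov [6], and is responsible for convergence. The second stage is any other improvement of the design, and is responsible for speed.

For a nonsingular criterion such as $D$-optimality the second stage can do no harm. This is an instance of the spacer step principle of Zangwill [17]. For singular criteria Atwood limits the total loss of nonsingularity in the second stage to a fixed factor. He observes that some limit is needed, but does not determine how strict it must be.

We show that his condition is necessary for the class of criteria which he treats. For $D_s$- and $L$-optimality much weaker conditions suffice, and we find the exact condition for each of his three measures of nonsingularity (Sections 2 and 3). Section 4 shows that the danger arises with ordinary steps. Removal of mass from the worst support point, as in Wolfe [14] and Atwood [2], can destroy convergence at any fixed frequency, however low. Section 5 shows in an example how the conditions limit the attainable speed.

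Convergence of vertex steps alone was proved for $D_s$-optimality by Wynn [16] and Atwood [2], and for $L$-optimality by Tsay [13]. Later analyses of faster methods exclude the difficulty studied here. Ahipaşaoğlu and Todd [1] treat away steps for $D_s$-optimality under conditions on the behavior of the iterates. Zhao [18] proves linear convergence for barrier criteria, and Harman [7] works with a positive definite prior information matrix. On the negative side, Kiefer [8] gave a singular nonoptimal design which no vertex direction improves, and Nesterov [10] showed that vertex steps can fail for a nondifferentiable function. In the smooth examples of [4] the iterates do not converge but the values are asymptotically optimal. In our examples every iterate is nonsingular, the criterion is smooth there, and the limiting value is not optimal.

We now fix notation. Let $\mathbf f$ be a vector of $k$ regression functions on $\mathcal X$. A design is a probability measure $\xi$ on $\mathcal X$, with information matrix $\mathbf M(\xi)=\int\mathbf f\mathbf f^T d\xi$. It is called nonsingular if $\mathbf M(\xi)$ is. Let $\xi_x$ be the design concentrated at $x$. For a convex criterion $\Phi$, to be minimized, and nonsingular $\xi$, put

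$$\varphi(x,\xi)=-\frac{\partial}{\partial\alpha}\Phi\{\mathbf M[(1-\alpha)\xi+\alpha\xi_x]\}\Big|_{\alpha=0},\qquad \bar\varphi(\xi)=\max_x\varphi(x,\xi).$$

Convexity gives

$$\Phi[\mathbf M(\xi)]-\inf\Phi\le\bar\varphi(\xi).\tag{1.1}$$

Let $\mathbf N=\mathbf M^{-1}$, and let $\mathbf M^*$ be the inverse of the leading $s\times s$ block of $\mathbf N$. The $D_s$-criterion is $-\log|\mathbf M^*|$. The $L$-criterion is $\operatorname{tr}\mathbf{CN}$, with $\mathbf C\neq\mathbf 0$ nonnegative definite. Each is a concave function of $\mathbf N$, with a nonnegative definite gradient $\mathbf G$. Then

$$\varphi(x,\xi)=d(x,\xi)-\nu,\qquad d(x,\xi)=\mathbf f^T(x)\mathbf{NGN}\mathbf f(x),\qquad \nu=\operatorname{tr}\mathbf{GN}.$$

Here $\nu=s$ for $D_s$-optimality and $\nu=\Phi(\mathbf M)$ for $L$-optimality. The efficiency of a design is $\psi/\sup\psi$, where $\psi$ is $|\mathbf M^*|^{1/s}$ or $1/\Phi$ respectively. Since $\psi$ is concave and homogeneous in $\mathbf M$ (see [11]),

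$$\operatorname{eff}(\xi)\ge \nu/\max_x d(x,\xi).\tag{1.2}$$

When $s=1$, write $\mathbf f^T=(f_1,\mathbf f_2^T)$. Then $M^*$ is the minimum over $\mathbf z$ of $\int(f_1+\mathbf z^T\mathbf f_2)^2d\xi$. Call the minimizing function $r=f_1+\mathbf z^T\mathbf f_2$ the residual, and put $\rho=(M^*)^{1/2}$. For the $D_1$-criterion,

$$\varphi(x,\xi)=r(x)^2/\rho^2-1.\tag{1.3}$$

**2. Main results.** A criterion will be called regular if the following hold.

ASSUMPTIONS.

1. $\mathcal X$ is compact, $\mathbf f$ is continuous, and some design is nonsingular.
2. $\Phi$ is convex on the set of nonsingular information matrices, and twice continuously differentiable on a neighborhood of that set.

These are Assumptions 1–4 of [3]. At singular matrices $\Phi$ is defined as a lower limit. It is bounded below. Assumption 5 of [3] asks that a second directional derivative be positive whenever the first is nonzero. It holds in all our counterexamples.

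Matrices are ordered by nonnegative definiteness. A *safeguard* is a real- or matrix-valued function $h$ with two properties, for nonsingular $\mathbf M_1,\mathbf M_2$ and $a>0$. First, $\mathbf M_1\ge a\mathbf M_2$ implies $h(\mathbf M_1)\ge ah(\mathbf M_2)$. Second, the information matrices with $h(\mathbf M)\ge ah(\mathbf M_1)$ form a compact convex set of nonsingular matrices. Examples are $h(\mathbf M)=\mathbf M$ and

$$h_0=|\mathbf M|^{1/k},\qquad h_p=(\operatorname{tr}\mathbf M^{-p})^{-1/p}\quad(0<p<\infty),\qquad h_\infty=\lambda_{\min}(\mathbf M).$$

The three proposed in [3] are $\mathbf M$, $h_0$ and $h_1$.

Fix $0<\varepsilon_1<\varepsilon_2<1$ and $a_1,a_2\in(0,1)$, and let $0<c_n\le1$. The algorithm below is that of [3], with its restriction on the product of the $c_n$ omitted. It starts from a nonsingular $\xi_0$ with finite support, and stops only if $\bar\varphi_n=\bar\varphi(\xi_n)$ is zero. Write $\mathbf M_n=\mathbf M(\xi_n)$.

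ALGORITHM 1.

*Step 1.* Choose a design $\xi'$ for which the concave function

$$\Delta_n(\alpha)=\Phi(\mathbf M_n)-\Phi[(1-\alpha)\mathbf M_n+\alpha\mathbf M(\xi')]$$

has $\Delta_n'(0)\ge\varepsilon_2\bar\varphi_n$. Let $A_n$ be the interval of those $\alpha\in[0,1]$ with $\Delta_n(\alpha)\ge\varepsilon_1\alpha\bar\varphi_n$. Choose $\alpha_n\in A_n$ with $\Delta_n(\alpha_n)\ge a_1\max_{A_n}\Delta_n$.

*Step 2.* If $\alpha_n=1$ and $\xi'$ is singular, change $\alpha_n$ to $a_2$. Put $\xi_{n+}=(1-\alpha_n)\xi_n+\alpha_n\xi'$, with information matrix $\mathbf M_{n+}$.

*Step 3.* Choose any nonsingular $\xi_{n+1}$ with $\Phi(\mathbf M_{n+1})\le\Phi(\mathbf M_{n+})$ and

$$h(\mathbf M_{n+1})\ge c_nh(\mathbf M_{n+}).\tag{2.1}$$

We also consider replacing Step 1 by Fedorov's exact vertex step.

*Step 1′.* Take $\xi'=\xi_x$, where $x$ maximizes $\varphi(x,\xi_n)$, and let $\alpha_n$ maximize $\Delta_n$ over $[0,1]$.

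Put

$$P_0=1,\qquad P_n=c_0c_1\cdots c_{n-1},\qquad\gamma=\limsup P_n^{1/n}.$$

Call $\{c_n\}$ *safe*, for a class of criteria and a safeguard, if $\Phi(\mathbf M_n)\to\inf\Phi$ in every infinite run, for every model and every criterion in the class. It does not matter whether the $c_n$ are fixed in advance or recorded during the run. Theorem 2.1 of [3] states that with Step 1, the condition $\inf P_n>0$ makes $\{c_n\}$ safe for regular criteria and any safeguard.

The following lemma describes a run which fails. Its first assertion, for Step 1, is taken from the proof in [3].

LEMMA 2.1. *Let $\Phi$ be a $D_s$- or $L$-criterion, and let each iteration use Step 1 or Step 1′. Let $\lambda_n$ be the largest eigenvalue of $\mathbf M_n^{-1}\mathbf M(\xi')$. If $\lim\Phi(\mathbf M_n)>\inf\Phi$, then $\sum\alpha_n<\infty$, and there is $b>0$ such that $\alpha_n\lambda_n\ge b$ for all $n$.*

PROOF. By (1.1), $\bar\varphi_n\ge\delta$ for some $\delta>0$. By monotonicity, $\nu$ stays between two positive constants. Drop the index $n$, write $\mathbf M'=\mathbf M(\xi')$, and for $\alpha<1$ let $\beta=\alpha/(1-\alpha)$. Since $(1+t)^{-1}\le1-t/(1+\beta\lambda)$ for $0\le t\le\beta\lambda$,

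$$[(1-\alpha)\mathbf M+\alpha\mathbf M']^{-1}\le(1+\beta)\Big[\mathbf N-\frac{\beta}{1+\beta\lambda}\mathbf{NM'N}\Big].$$

Also $\operatorname{tr}\mathbf{GNM'N}=\nu+\Delta'(0)\ge\nu+\varepsilon_2\bar\varphi$. Concavity of the criterion in $\mathbf N$ therefore gives

$$\Delta(\alpha)\ge\beta\Big[\frac{\nu+\varepsilon_2\bar\varphi}{1+\beta\lambda}-\nu\Big].$$

Choose $\tau>0$ with $1+\tau\le(\nu+\varepsilon_2\bar\varphi)/(\nu+\varepsilon_1\bar\varphi)$ on every iteration. At $\beta=\tau/\lambda$ we get $\Delta(\alpha)\ge\varepsilon_1\beta\bar\varphi$, so this $\alpha$ lies in $A_n$. Step 2 retains at least the fraction $a_2$ of the improvement. Hence, with $b=a_1a_2\varepsilon_1\tau$,

$$b\bar\varphi_n/\lambda_n\le\Delta_n(\alpha_n)\le\alpha_n\bar\varphi_n.\tag{2.2}$$

This proves the second assertion.

Since $\sum\Delta_n(\alpha_n)<\infty$, it remains to bound $\alpha_n$ by a constant multiple of $\Delta_n(\alpha_n)$. For Step 1 this follows from $\alpha_n\in A_n$. For Step 1′ we have $\mathbf M'=\mathbf f\mathbf f^T$, $\lambda=\mathbf f^T\mathbf N\mathbf f$, and

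$$\mathbf M_{n+}^{-1}\ge(1-\alpha_n)^{-1}(\mathbf N-\mathbf N\mathbf f\mathbf f^T\mathbf N/\lambda).$$

(Here $\alpha_n<1$ by Step 2, unless $k=1$, in which case Step 1′ reaches the optimum.) Let $d=\nu+\bar\varphi$. As the step does not increase $\Phi$, we obtain $1-\alpha_n\ge1-d/(\nu\lambda)$ for $L$-optimality and $(1-\alpha_n)^s\ge1-d/\lambda$ for $D_s$-optimality. So $\alpha_n$ is at most a constant times $d/\lambda$. Finally, $d\le(1+\nu/\delta)\bar\varphi$, and (2.2) applies. $\square$

THEOREM 2.1. *The following hold for Algorithm 1, for any values of $\varepsilon_1,\varepsilon_2,a_1,a_2$.*

(a) *For regular criteria and any safeguard, $\{c_n\}$ is safe iff $\inf P_n>0$.*

(b) *For $D_s$- and $L$-criteria, with $h(\mathbf M)=\mathbf M$ or $h=h_0$, it is safe iff $\gamma=1$.*

(c) *For $D_s$- and $L$-criteria, with $h=h_p$ and $0<p\le\infty$, it is safe iff $\sum P_n^{p/(p+1)}=\infty$. For $p=\infty$ the exponent is 1.*

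*Parts* (b) *and* (c) *also hold with Step 1′ in place of Step 1.*

For instance, if $P_n=(n+1)^{-a}$ with $a>0$, the sequence is never safe in (a) and always safe in (b). For $h_1$ in (c) it is safe exactly when $a\le2$.

PROOF. Sufficiency in (a) is Atwood's theorem. Necessity in (a), (b) and (c) is proved in Sections 3C, 3A and 3B respectively. For sufficiency in (b) and (c), suppose that a run fails, and apply Lemma 2.1. After discarding finitely many iterations we have $\alpha_n<1$ and $\prod(1-\alpha_n)>0$. Put $\beta_n=\alpha_n/(1-\alpha_n)$, so that $\beta_n\lambda_n\ge b$.

For (b), we use the determinant as a potential, a device familiar from $D$-optimality and from sequential regression [9]. We have

$$|\mathbf M_{n+}|\ge(1-\alpha_n)^k(1+\beta_n\lambda_n)|\mathbf M_n|.\tag{2.3}$$

With either safeguard, $|\mathbf M_{n+1}|\ge c_n^k|\mathbf M_{n+}|$. So $|\mathbf M_n|$ is at least a positive constant times $P_n^k(1+b)^n$. Since $|\mathbf M_n|$ is bounded, $\gamma^k(1+b)\le1$, and $\gamma<1$.

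For (c), let $B=\max\|\mathbf f\|^2$, and first let $p<\infty$. The spectral decomposition of $\mathbf M_n^{-1/2}\mathbf M(\xi')\mathbf M_n^{-1/2}$ gives a vector $\mathbf v$ with $\mathbf v\mathbf v^T\le\mathbf M(\xi')$ and $\mathbf v^T\mathbf M_n^{-1}\mathbf v=\lambda_n$. Then $\|\mathbf v\|^2\le B$, and by Jensen's inequality

$$-\frac{d}{dt}\operatorname{tr}(\mathbf M_n+t\mathbf v\mathbf v^T)^{-p}=p\,\mathbf v^T(\mathbf M_n+t\mathbf v\mathbf v^T)^{-p-1}\mathbf v\ge pB^{-p}\Big(\frac{\lambda_n}{1+t\lambda_n}\Big)^{p+1}.$$

Integrate over $0\le t\le\beta_n$ and use (2.1). With $b'=B^{-p}[1-(1+b)^{-p}]$, this gives

$$c_n^p(1-\alpha_n)^p\operatorname{tr}\mathbf M_{n+1}^{-p}\le\operatorname{tr}\mathbf M_n^{-p}-b'\lambda_n^p.$$

Multiply by $P_n^p\prod_{i<n}(1-\alpha_i)^p$ and sum. The traces telescope, so $\sum(P_n\lambda_n)^p<\infty$. The lemma also gives $\sum1/\lambda_n<\infty$. By the weighted inequality of the means,

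$$P_n^{p/(p+1)}\le(P_n\lambda_n)^p+1/\lambda_n,$$

so the series in (c) converges.

If $p=\infty$, then $\lambda_{\min}(\mathbf M_n)$ is at least a positive constant times $P_n$, and at most $B/\lambda_n$. Hence $\sum P_n<\infty$. $\square$

When the determinant condition is violated, the possible loss can be found exactly.

THEOREM 2.2. *Fix $k\ge2$ and $\{c_n\}$. Use Step 1′ and $h=h_0$. The infimum of $\lim\operatorname{eff}(\xi_n)$, over all runs for $D_s$- and $L$-criteria in models with $k$ parameters, is $\gamma^{2k}$.*

PROOF. Suppose the limiting efficiency is $e<1$. By Lemma 2.1, $\alpha_n\to0$. So for large $n$ the line search ends at an interior point, where $d(x,\xi_{n+})=\nu_{n+}\le\nu_n$. Now

$$\mathbf N_{n+}\mathbf f(x)=\frac{1+\beta_n}{1+\beta_n\lambda_n}\mathbf N_n\mathbf f(x),\qquad \mathbf G_{n+}\ge\frac{\mathbf G_n}{1+\beta_n}.$$

The second relation is trivial for $L$-optimality, and follows from $\mathbf N_{n+}\le(1+\beta_n)\mathbf N_n$ for $D_s$-optimality. Thus $d(x,\xi_{n+})\ge d(x,\xi_n)/(1+\beta_n\lambda_n)^2$. By (1.2),

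$$(1+\beta_n\lambda_n)^2\ge d(x,\xi_n)/\nu_n\ge1/e.$$

The argument following (2.3) now gives $\gamma^ke^{-1/2}\le1$, that is, $e\ge\gamma^{2k}$. Runs approaching this bound when $\gamma<1$ are given in Section 3B. $\square$

**3. Sequences which do not converge to the optimum.** In this section $\mathcal X$ is finite, its points are identified with their vectors $\mathbf f$, and $\mathbf e_i$ is the $i$th unit vector.

In Sections A, B and C, $\xi'=\xi_x$ for a maximizer $x$ of $\varphi(x,\xi_n)$, and $\alpha_n$ maximizes $\Delta_n$ over $A_n$ or over $[0,1]$. The first choice is a legitimate Step 1, and the second is Step 1′. In both cases $\alpha_n<1$ after Step 2, and $\Delta_n$ is nondecreasing on $[0,\alpha_n]$. Therefore

$$\varphi(x,\xi_{n+})=(1-\alpha_n)\Delta_n'(\alpha_n)\ge0.\tag{3.1}$$

A. *Exponentially small products.* Suppose $\gamma<1$. Choose $R>1$ and $0<\rho_0<1$ so that $K=2R/\rho_0-1$ satisfies $K\gamma<1$. Use the $D_1$-criterion, and let $\mathcal X$ consist of $(1,0)$, $(0,0)$, $(R,1)$ and $(R,-1)$. This is a configuration of the type used by Kiefer [8].

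Let a design have weight $w$ at $(1,0)$ and positive weights $u,v$ at the last two points, and put $t=u+v$. Then

$$M^*=w+4R^2uv/t\le w+R^2t,$$

and the residuals at the four points are $1$, $0$, $2Rv/t$ and $2Ru/t$. The optimal value of $M^*$ is $R^2$.

Suppose that $\rho\ge\rho_0$ and that the last two residuals are at least $\rho_0$. By symmetry let $u\le v$, so that $2Rv/t\le2R-\rho_0$. The vertex step adds mass at $(R,1)$. By (3.1) the residual there remains at least $\rho_0$, and the residual at $(R,-1)$ increases. Since $v$ and $w$ do not increase,

$$t_+\le2Rv/\rho_0\le Kt,\qquad M_+^*\le M^*+R^2t_+.\tag{3.2}$$

Provided $M^*_{n+}\le1$, let $\zeta_n$ put mass $M^*_{n+}$ at $(1,0)$ and the rest at $(0,0)$. In Step 3 take

$$\xi_{n+1}=c_n\xi_{n+}+(1-c_n)\zeta_n.$$

This multiplies $t$ by $c_n$, and leaves $M^*$ and the residuals unchanged. Also $\mathbf M_{n+1}\ge c_n\mathbf M_{n+}$, so (2.1) holds for every safeguard.

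Start with $u=v=t_0/2$ and $w=\rho_0^2-R^2t_0$, where $t_0$ is so small that $w>0$ and

$$\rho_0^2+R^2t_0\sum_nK^{n+1}P_n<1.$$

By induction, $t_n\le t_0K^nP_n$ and $M^*_{n+}<1$ for all $n$. The efficiency stays below $R^{-2}$. This proves necessity in Theorem 2.1(b).

COROLLARY 3.1. *Let any infinite set of iteration numbers and any $\varepsilon>0$ be given. Suppose that Step 3 is used only on those iterations, but without the restriction (2.1). Then some run for a $D_1$-criterion with $k=2$ has efficiency below $\varepsilon$ on every iteration.*

PROOF. Take $c_n=1$ off the given set, and so small on it that $\gamma=0$. Then $R$ may be arbitrarily large, and $\xi_{n+1}=\xi_{n+}$ whenever $c_n=1$. $\square$

B. *Determinant and trace safeguards.* Use the $D_1$-criterion on the points $\mathbf 0$, $\mathbf e_1$, $R\mathbf e_1\pm\mathbf e_2$ and $\mathbf e_3,\dots,\mathbf e_k$, where $R>1$. Take $0<\mu_0<1$ and now put $K=R\mu_0^{-1/2}$. Given positive sequences $\{t_n\}$ and $\{z_n\}$, let $\mu_{n+1}=\mu_n+R^2Kt_n$.

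Let $\xi_n$ put mass $t_n/2$ at each of $R\mathbf e_1\pm\mathbf e_2$, mass $\mu_n-R^2t_n$ at $\mathbf e_1$, mass $z_n$ at each of $\mathbf e_3,\dots,\mathbf e_k$, and the rest at $\mathbf 0$. If $\sum t_n$ and $\sup z_n$ are small enough, these are designs, $\mu_n<1$, and

$$\mathbf M_n=\operatorname{diag}(\mu_n,t_n,z_n,\dots,z_n).$$

Their efficiencies are below $R^{-2}$. The vertex step from $\xi_n$ adds mass at one of $R\mathbf e_1\pm\mathbf e_2$. The calculation in (3.2), with $v=t_n/2$, gives $t_{n+}\le Kt_n$ and $M^*_{n+}\le\mu_{n+1}$. Also $z_{n+}\le z_n$. So $\{\xi_n\}$ is a run as soon as (2.1) holds.

For $h_0$ and $\gamma<1$, take any $R>1$ with $R\gamma^k<1$, and $\mu_0$ so near 1 that $K\gamma^k<1$. For small $\theta>0$ put $t_n=\theta K^nP_n^k$ and $z_n=\theta$. Then $\sum t_n$ is small, and

$$c_n^k|\mathbf M_{n+}|\le c_n^k\mu_{n+1}Kt_n\theta^{k-2}=|\mathbf M_{n+1}|.$$

Letting $R^{-2}$ decrease to $\gamma^{2k}$ completes the proof of Theorem 2.2.

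For $h_p$ with $0<p<\infty$, let $q=p/(p+1)$ and suppose $\sum P_n^q<\infty$. Take $k=3$ and

$$t_n=\theta P_n^q,\qquad z_n=\theta P_n\Big(1+2\sum_{j>n}P_j^q\Big)^{-1/p}.$$

Since $t_{n+1}\le\mu_{n+1}$, and $z_{n+}$ is an eigenvalue of $\mathbf M_{n+}$,

$$\operatorname{tr}\mathbf M_{n+1}^{-p}\le2t_{n+1}^{-p}+z_{n+1}^{-p}=c_n^{-p}z_n^{-p}\le c_n^{-p}\operatorname{tr}\mathbf M_{n+}^{-p}.$$

For $h_\infty$ and $\sum P_n<\infty$, take $k=3$ and $t_n=z_n=\theta P_n$. Then $h_\infty(\mathbf M_{n+1})=c_nz_n\ge c_nh_\infty(\mathbf M_{n+})$. This proves necessity in Theorem 2.1(c), with arbitrarily small efficiency.

C. *General criteria.* In Sections C and D, $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_4\}$. The diagonal entries $w_i$ of $\mathbf M$ are then the design weights. Put $T=\sum w_i$.

We take $\Phi=-\log\psi(w)$, where $\psi$ is positive, smooth, concave, nondecreasing and homogeneous of degree one for $w>0$. Such a criterion is regular and order reversing. It satisfies Assumption 5 of [3], because $\Phi''\ge(\Phi')^2$ along lines. Efficiency again means $\psi/\sup\psi$.

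We rescale the weights of each iterate so that $w_4=1$. The value of $\psi$ at the design is then $\psi/T$, and $\varphi(\mathbf e_i,\xi)$ has the sign of $\psi_i-\psi/T$, where $\psi_i=\partial\psi/\partial w_i$.

Suppose $P_n\to0$. Fix $R>1$ and let $\varepsilon=1/(40R^2)$. Let $\chi$ be smooth and nondecreasing, zero on $[0,1]$, positive beyond 1, and equal to 1 beyond 2. Put

$$g(x)=\varepsilon\sum_{j\ge0}2^{-j-1}\chi(x/P_j),\qquad F(x)=\int_0^xg.$$

On $(0,\infty)$ the function $g$ is smooth and nondecreasing, with $0<g\le\varepsilon$. Moreover $g(P_n)\le\varepsilon2^{-n-1}$. Define

$$\tau=TF(w_4/T),\qquad S=[(w_1-w_2)^2+\tau^2]^{1/2},\qquad\psi=R(w_1+w_2-S)+w_3+w_4/2.$$

The function $\tau$ is positive and convex, so $\psi$ is smooth and concave. Since $\tau\le w_4g(w_4/T)$, we have $\psi\ge(\frac12-R\varepsilon)w_4$. Differentiation gives, for some $\theta=\theta(w)\in[0,R\varepsilon]$,

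$$\psi_{1}=R\Big[1-\frac{w_1-w_2}S\Big]+\theta,\qquad\psi_{2}=R\Big[1+\frac{w_1-w_2}S\Big]+\theta,\qquad\psi_3=1+\theta,\qquad0<\psi_4\le\tfrac12+\theta.$$

Thus $\psi$ has all the required properties. Equal weights at $\mathbf e_1$ and $\mathbf e_2$ show that the optimal value of $\psi$ is at least $R$.

Start from $w=(\varepsilon,\varepsilon,\varepsilon,1)$, where $\psi/T>\frac14$. In Step 3 take

$$\xi_{n+1}=c_n\xi_{n+}+(1-c_n)\xi_{\mathbf e_3}.$$

This satisfies (2.1) for every safeguard, and after rescaling it changes only $w_3$. We show by induction that it does not decrease $\psi/T$.

The vertex step adds mass at the lighter of $\mathbf e_1$ and $\mathbf e_2$, say at $\mathbf e_1$. At $\xi_{n+}$ we have $1/T\le P_n$, and hence $\tau\le g(P_n)$. By (3.1), $\psi_1\ge\frac14$ there. If now $w_1>w_2$, it follows that

$$\frac18\le R\Big[1-\frac{w_1-w_2}S\Big]\le\frac{R\tau}{w_1-w_2}.$$

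So the step increases $\max(w_1,w_2)$ by at most $8Rg(P_n)$. This maximum therefore never exceeds $9R\varepsilon$, and

$$\psi-T\le18R^2\varepsilon-\tfrac12<0.$$

Hence $\psi$ is below 1 at $\xi_{n+}$, while its limiting value at $\xi_{\mathbf e_3}$ is 1. By concavity Step 3 does not decrease it, which completes the induction. The efficiency stays below $1/R$. This proves necessity in Theorem 2.1(a).

D. *Exact line search.* Theorem 2.1 allows Step 1′ for $D_s$- and $L$-criteria. For regular criteria the restriction to $A_n$ cannot be removed. The construction adapts the cycle found by Shapley [12] for fictitious play.

THEOREM 3.1. *For each $\varepsilon>0$ there are a criterion $-\log\psi$ of the kind described in Section 3C, real analytic at all positive definite matrices, and a nonsingular initial design, such that Step 1′ alone produces nonsingular designs which all have efficiency below $\varepsilon$.*

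PROOF. Let $R\ge5$, and read the indices $1,2,3$ modulo 3. Define

$$\ell_i=Rw_{i+1}-w_{i-1}-\tfrac12w_4,\qquad\tau=\frac{w_4^2}{8T},\qquad\Gamma=-\tau\log\sum_{i=1}^3e^{-\ell_i/\tau},\qquad\psi=T+\Gamma.$$

Let $\pi_i$ be the probabilities proportional to $e^{-\ell_i/\tau}$, and let $H\in[0,\log3]$ be their entropy. As a function of $(\ell,\tau)$, $\Gamma$ is concave, with $\partial\Gamma/\partial\tau=-H\le0$. Since $\tau$ is convex in $w$, $\psi$ is concave. Further,

$$\psi_i=1+R\pi_{i-1}-\pi_{i+1}+\frac{H\tau}T\quad(i\le3),\qquad\psi_4=\frac12-\frac{Hw_4}{4T}+\frac{H\tau}T.$$

These derivatives are positive, so by homogeneity $\psi$ is positive. Equal weights at $\mathbf e_1,\mathbf e_2,\mathbf e_3$ give the value $(R+2)/3$.

Rescale so that $w_4=1$. We claim that before each step there is an $i$ with

$$-\tfrac12\le\ell_{i-1}\le\ell_i\le-\tfrac14-T^{-1/2},\qquad T\ge32.\tag{3.3}$$

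This holds with $i=1$ at the initial weights $(1,R,R^2,1)$. Assume (3.3). Since $\sum\ell_j=(R-1)(T-1)-\frac32$, we have $\ell_{i+1}\ge3T$. Thus $\pi_{i-1}\ge\pi_i>\pi_{i+1}$, and $\psi_i$ is strictly the largest derivative.

The step therefore increases $w_i$, by an amount $\beta$. This leaves $\ell_i$ fixed, lowers $\ell_{i+1}$ by $\beta$, and raises $\ell_{i-1}$ by $R\beta$. With $T'=T+\beta$, the derivative of $\psi/T'$ has the sign of

$$E=R\pi_{i-1}-\pi_{i+1}+(H\tau-\Gamma)/T',$$

evaluated at the new weights. Let $\beta_1$ be the value of $\ell_{i+1}-\ell_i$ before the step, and let $\beta_0=\beta_1-\frac12T^{-1/2}$. Then $\beta_0\ge3T$.

At $\beta_1$ we have $\pi_{i-1}\le e^{-R}$, $\pi_{i+1}=\pi_i>.49$ and $H\tau-\Gamma<1$, so $E<0$. At $\beta_0$ we have $\pi_{i+1}\le\exp(-4\sqrt{T'})<1/(4T')$ and $-\Gamma\ge-\ell_i\ge\frac14$, so $E>0$.

The exact step thus lies between $\beta_0$ and $\beta_1$. After it, $T'\ge4T$ and $\ell_i\le\ell_{i+1}\le\ell_i+\frac12T^{-1/2}$. This gives (3.3) for $i+1$. Consequently $\Gamma<0$ on every iteration, and the efficiency stays below $3/(R+2)$. $\square$

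**4. Occasional removal of mass.** The second stages of Section 3 were chosen in order to do harm. We now show that a standard second stage can do the same.

Call Step 1′ an *addition*. A *removal*, or exact away step, selects a support point $x$ which minimizes $\varphi(x,\xi)$. It lowers the weight at $x$ and raises the other weights proportionally, by the amount which minimizes $\Phi$. Additions alone converge for the $D_1$-criterion. One might therefore hope to dispense with (2.1) by making many additions for each removal.

THEOREM 4.1. *Let $m\ge1$ be an integer and let $\varepsilon>0$. There are a model with ten points and $k=4$, and a nonsingular initial design, with the following property for the $D_1$-criterion. In every infinite sequence of additions and removals with at most $m$ consecutive additions, all the designs are nonsingular and have efficiency below $\varepsilon$. This holds however the steps are ordered and however ties are broken.*

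The model has two groups of points, one active and one idle. Additions zigzag within the active group, whose weights are too small for them to gain much. Removals delete what earlier additions built up in the idle group, and then exchange the roles of the groups.

PROOF. *The model.* Take $R\ge20$ with $1.03/(R-1)^2<\varepsilon$. A small $\eta>0$ is chosen below. We specify each point by the affine function $f_1+\mathbf z^T\mathbf f_2$ of $\mathbf z=(y,z_+,z_-)$. Table I gives these functions and our notation for the unnormalized weights. The index $\sigma$ takes the values $\pm1$, and $\kappa_++\kappa_-=1$.

TABLE I
*The ten points*

| Point | $f_1+\mathbf z^T\mathbf f_2$ | Weight |
|---|---|---|
| $O$ | $1$ | $1$ |
| $O^*$ | $R-1$ | $0$ |
| $S_\sigma$ | $\frac34+\sigma y-\eta(z_++z_-)$ | $t\kappa_\sigma$ |
| $U_\sigma$ | $z_\sigma$ | $t\eta u_\sigma$ |
| $V_\sigma^\pm$ | $R(\frac12+2\sigma y)\pm(z_\sigma-\frac12)$ | $t\eta v_\sigma^\pm$ |

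The design concentrated at $O^*$ has $M^*=(R-1)^2$. Any design with positive weights at $O$, $S_\pm$ and $U_\pm$ is nonsingular. Group $\sigma$ consists of $U_\sigma$ and $V_\sigma^\pm$. Put $W_\sigma=u_\sigma+v_\sigma^++v_\sigma^-$.

By (1.3), an addition selects the largest $|r|$, and a removal selects the smallest $|r|$ on the support. Either step changes only the unnormalized weight of the selected point $x$. We use two consequences of convexity. If $|r(x)|>\rho$ at one value of that weight and $|r(x)|<\rho$ at a larger value, the step ends between them. If at weight zero the design is nonsingular and $|r(x)|<\rho$, the step deletes $x$.

*Nominal residuals.* After division by $t$ and $t\eta$, the normal equations for $\mathbf z$ are

$$\sum_\sigma\sigma\kappa_\sigma r(S_\sigma)+2R\eta\sum_{\sigma,\pm}\sigma v_\sigma^\pm r(V_\sigma^\pm)=0,$$

$$u_\sigma z_\sigma+v_\sigma^+r(V_\sigma^+)-v_\sigma^-r(V_\sigma^-)=\kappa_+r(S_+)+\kappa_-r(S_-).$$

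At $\eta=0$ this system is triangular, with diagonal $1,W_+,W_-$, and gives $r(S_\sigma)=\frac32(1-\kappa_\sigma)$.

In *phase* $\sigma$ we shall have $\kappa_\sigma$ near $\frac13$. Group $\sigma$ is then called active, and group $-\sigma$ idle. Define the nominal residual $r^0$ by solving the system at $\eta=0$, $\kappa_\sigma=\frac13$. Then $r^0(S_\sigma)=1$ and $r^0(S_{-\sigma})=\frac12$. In each group,

$$r^0(U)=\tfrac12+\zeta,\qquad r^0(V^\pm)=a\pm\zeta,\qquad W\zeta=\tfrac23-\tfrac12u-a(v^+-v^-),\tag{4.1}$$

where $a=R$ in the active group and $a=0$ in the idle group.

Let $\bar W=7(3R)^{5m}$, and consider the compact range

$$\tfrac12\le u_\sigma\le7,\qquad0\le v_\sigma^\pm\le\bar W\qquad(\sigma=\pm1).\tag{4.2}$$

By uniform continuity there is $\delta\in(0,.01)$ such that, on this range,

$$|r-r^0|\le.01\quad\text{and}\quad|\rho-1|\le.01\qquad\text{if }\ |\kappa_\sigma-\tfrac13|,\ \eta,\ t\le\delta.\tag{4.3}$$

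Next fix $\eta,t_0\in(0,\delta)$ so small that on this range, for $t\le t_0$ and either $\sigma$,

$$r(S_\sigma)>\rho\ \text{ at }\kappa_\sigma=\tfrac13-\delta,\qquad0<r(S_\sigma)<\rho\ \text{ at }\kappa_\sigma=\tfrac13+\delta.\tag{4.4}$$

*The invariant.* Start in phase $+$, with $t=t_0$, $\kappa_+=\frac13$, $u_\pm=1$ and every $v$ zero. We show that throughout each phase $\sigma$ we have $t\le t_0$, $|\kappa_\sigma-\frac13|\le\delta$, and the following.

(i) $\frac12\le u_\sigma\le3$ and $\frac12\le u_{-\sigma}\le7$.

(ii) In each group, every nonzero $v$ is at least $9u$.

(iii) In the active group, either $v^+=v^-=0$, or $|\zeta|$ is within $.03$ of $R-1$.

(iv) $W_{-\sigma}\le\bar W$ and $W_\sigma\le3(3R)^j$, where $j$ counts the additions made so far in the phase.

We also show that a phase ends no later than its fifth removal. Hence $j\le5m$, and (4.2) holds.

Three consequences of (4.1) and the invariant will be used. In a group with $v^+=v^-=0$, we have $r^0(U)=2/(3u)$ and $|\zeta|\le\frac56$. In the idle group, $|\zeta|\le\frac56u/W$. If the active group has a nonzero $v$, all three of its points have $|r^0|\ge.97$.

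*Additions.* One active $V$ has nominal residual $R+|\zeta|$. The active $U$ has $|r^0|\le\frac12+|\zeta|$, and points outside the active group have $|r^0|\le R-1$. By (4.3) the selected point is an active $V$, and its nominal residual lies between $R-.02$ and $2R$.

By (4.1), $Wr^0(V^\pm)$ does not depend on $v^\pm$. The weights at which the selected point has $r^0=1.03$ and $r^0=.97$ therefore multiply $W$ by factors between 10 and $3R$. They lie in the range (4.2), so by (4.3) the step ends between them. This preserves (i)–(iv).

*Removals.* Since $r^0(S_{-\sigma})=\frac12$, the selected point has $|r^0|\le.52$. There are three cases.

CASE 1. The idle group has a nonzero $v$. By (ii), the corresponding point has $|r^0|\le\frac1{12}$. The idle $U$ has $r^0\ge\frac5{12}$, and every support point outside the idle group has $|r^0|\ge\frac29$. So an idle $V$ is selected. At weight zero it has $|r^0|\le\frac56$, so it is deleted. The invariant is preserved. Since idle points receive no additions, this case occurs at most twice in a phase.

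CASE 2. Both idle $v$'s are zero, and some $U$ is selected. Its group then has $v^+=v^-=0$. By (4.3) the step lowers $u$ until $2/(3u)$ lies between $.97$ and $1.03$. The invariant is preserved, and this point cannot be selected again in the phase. So this case also occurs at most twice.

CASE 3. Both idle $v$'s are zero, and $S_{-\sigma}$ is selected. The idle $U$ must then have $r^0\ge.48$, so $u_{-\sigma}\le1.39$. Lowering the weight of $S_{-\sigma}$ until $\kappa_{-\sigma}$ is within $\delta$ of $\frac13$ divides $t$ by a factor between $1.9$ and $2.1$. It multiplies every $u$ and $v$ by the same factor, and they remain in the range (4.2). By (4.4) the step ends at such a weight. Now

$$u_{-\sigma}\le3,\qquad v_{-\sigma}^\pm=0,\qquad u_\sigma\le7,\qquad W_\sigma\le\bar W.$$

So the invariant holds for phase $-\sigma$, with $j=0$.

This completes the induction. Every design is nonsingular, and (4.3) gives $M^*<1.03$. The efficiency is therefore below $\varepsilon$. $\square$

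Since $t$ is roughly halved in each phase, these designs converge to the one point design at $O$. At every iterate, a single step toward $O^*$ could multiply the information by more than $1/\varepsilon$. That step is never selected, because another point always has a larger $\varphi$.

**5. Example.** Consider estimating the slope in quadratic regression on $[-1,1]$, so that $\mathbf f^T(x)=(x,1,x^2)$ and $s=1$. The optimal design has equal weights at $\pm1$, and $M^*=1$. Use $h=h_0$, let $\xi'=\xi_{x_n}$ be a one point design on every iteration, and put $g_n=1-M^*(\xi_n)$. We show that the rate of convergence is limited by $P_n$, whatever is done in Step 3. For vertex steps alone and a quadratic objective, lower bounds of this kind go back to Canon and Cullum [5].

For any design, $M^*\le\operatorname{var}x=1-E(1-x^2)-(Ex)^2$. So both $\xi_n$ and $\xi_{n+}$ have $E(1-x^2)\le g_n$ and $|Ex|\le g_n^{1/2}$. It follows that $\alpha_n(1-x_n^2)\le g_n$ and $\alpha_n|x_n|\le2g_n^{1/2}$. Adding these gives $\alpha_n\le3g_n^{1/2}$.

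Also $|\mathbf M|=M^*\operatorname{var}(x^2)\le E(1-x^2)$. By (2.1) and (2.3),

$$g_n\ge|\mathbf M_n|\ge|\mathbf M_0|\,P_n^3\prod_{i<n}(1-\alpha_i)^3.$$

Every $\alpha_i$ is less than 1, by Step 2. Hence every run satisfies

$$\sum g_n^{1/2}=\infty\qquad\text{or}\qquad\inf_n\,g_n/P_n^3>0.\tag{5.1}$$

Conversely, $g_n=O(P_n^3)$ is attainable. Start with a symmetric design on $\{-1,0,1\}$. The residual is $x$, so the vertex step adds mass at $1$ or $-1$. In Step 3 multiply the weight at 0 by $c_n^3$, and divide the rest equally between $\pm1$. For weights $w_-,w_0,w_+$ on these points, $|\mathbf M|=4w_-w_0w_+$ and $M^*=4w_-w_+/(w_-+w_+)$. So this step is permitted, and $g_n\le g_0P_n^3$.

Under the original condition $\inf P_n>0$, (5.1) shows that no second stage achieves $g_n=O(n^{-a})$ with $a>2$. Theorem 2.1(b) permits, for example, $P_n=\exp(-n^{.9})$, and with it the rate $\exp(-3n^{.9})$. Geometric convergence, however, forces $\gamma<1$ by (5.1). Thus, with vertex steps and the determinant safeguard, no condition on the $c_n$ alone can both guarantee convergence for all $D_s$-problems and allow geometric convergence in this one.
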